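# No Irreducibility Assumption Weaker than Joint Irreducibility Permits Consistent Decontamination

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mutual contamination model, samples are drawn from several unknown mixtures of $L$ unknown base distributions, which are to be recovered. Katz-Samuels, Blanchard and Scott showed that label noise, demixing and partial label problems are identifiable when the base distributions are jointly irreducible. We determine how far this irreducibility assumption can be relaxed. Under joint irreducibility all three problems have consistent estimators. Once a single further pattern of irreducibility is admitted, none of them does. The obstruction persists in identifiable models: for $L\ge3$, joint irreducibility of every $r$ base distributions gives identifiability exactly when $r\ge\lfloor L/2\rfloor+2$. If the same condition is imposed on supports, estimation at the parametric rate is possible down to this threshold.

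## 1. Introduction

Weak supervision often provides samples from mixtures of the classes of interest, with unknown mixing weights. A *mutual contamination model* describes this situation by $M$ independent samples

$$X^i_1,\dots,X^i_{n_i}\overset{i.i.d.}{\sim}\tilde P_i=\sum_{j=1}^L\pi_{i,j}P_j,\qquad i=1,\dots,M.$$

In matrix form, $\tilde{\mathbf P}=\mathbf\Pi\mathbf P$ with $\mathbf\Pi$ row-stochastic. *Decontamination* means recovering the base distributions $\mathbf P$ when $L$ is known and $\mathbf\Pi$ is not. Katz-Samuels, Blanchard and Scott (2019), henceforth KBS, study three versions, each with its own condition on $\mathbf\Pi$.

**Multiclass Classification with Label Noise:** The target is $\mathbf P$. Condition **(B1)** is that $M=L$ and that $\mathbf\Pi^{-1}$ exists, with positive diagonal and nonpositive off-diagonal entries.

**Demixing of Mixed Membership Models:** The target is $\mathbf P$ up to order. Condition **(B2)** is that $\mathbf\Pi$ has rank $L$.

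**Classification with Partial Labels:** The target is $\mathbf P$, and $\mathbf\Pi^+=(\mathbf 1\{\pi_{i,j}>0\})$ is given. Condition **(B3)** is that $\mathbf\Pi$ has rank $L$ and $\mathbf\Pi^+$ has distinct columns.

KBS prove that all three problems are identifiable if $P_1,\dots,P_L$ are jointly irreducible. Their necessary condition for demixing is only pairwise irreducibility, and they have no comparable one for partial labels. This leaves open whether some intermediate assumption would serve as well.

Our contributions are as follows.

(i) Joint irreducibility permits consistent estimation in all three problems, and no strictly weaker irreducibility assumption does (Theorem 2). This is our main result.

(ii) An estimator that handles even one other pattern of irreducibility fails at a topologically generic jointly irreducible model. This remains true for Lipschitz densities, and when only one sample is contaminated (Theorem 3).

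(iii) Identifiability needs only about half of joint irreducibility (Theorem 1). The support version of that weaker condition gives the rate $n^{-1/2}$ (Theorem 4).

For $L\ge3$, the following table holds in each of the three problems.

| Every $r$ base distributions are | $r\le\lfloor L/2\rfloor+1$ | $\lfloor L/2\rfloor+2\le r<L$ | $r=L$ |
|---|---|---|---|
| jointly irreducible | not identifiable | identifiable, but no consistent estimator | consistent estimator |
| separable | not identifiable | rate $n^{-1/2}$ | rate $n^{-1/2}$ |

### 1.1 Notation

Distributions are Borel probability measures on $\mathbb R^d$, and $L\ge2$. We write $[L]=\{1,\dots,L\}$ and $n=\min_i n_i$. The set of $M\times L$ row-stochastic matrices is $\Delta_L^M$. The identity matrix is $\mathbf I$ and the all-ones vector is $\mathbf 1$. Inequalities between vectors are entrywise, and those between measures are setwise. An unadorned $\|\cdot\|$ is the Euclidean or operator norm.

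## 2. Related Work

### 2.1 Decontamination under Irreducibility

Blanchard and Scott (2014) introduced joint irreducibility and gave a consistent estimator for label noise under it. For demixing and partial labels, the finite sample theorems of KBS assume the stronger condition of separability and state no rate. Blanchard et al. (2016) study the necessity of irreducibility for $L=2$, where the issue is identifiability.

Scott (2015) obtained a rate for two distributions under a support condition. Fan, Ke and Shi (2026) obtain minimax rates for smooth base densities by way of an anchor-word topic model. Bonnet-Guerrini et al. (2026) also rely on anchor regions. Theorem 4 needs no anchor region when $r<L$.

### 2.2 Alternatives to Irreducibility

The sufficiently scattered condition makes the true factorization the solution of a determinant optimization (Huang et al., 2016; Fu et al., 2018; Li et al., 2021). Kanamori et al. (2026) use marginal independence instead. Such conditions depend on the numerical values of the densities, so Theorem 2 does not cover them. We use the criterion of Fu et al. in Section 5.2, and we show that it fails under the hypothesis of Theorem 4.

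### 2.3 Impossibility Results and Tools

Blanchard et al. (2010) rule out distribution-free rates for mixture proportion estimation. Aragam and Yang (2023) rule out uniform consistency for certain nonparametric mixtures. In both settings a pointwise consistent estimator exists, whereas our lower bound excludes one.

The link between consistency and Baire category goes back to Le Cam and Schwartz (1960). Our argument is in the spirit of Freedman (1965) and Gold (1967). What is new is the perturbation that makes it apply to every irreducibility pattern.

The sufficiency proof for Theorem 1 starts from a dimension count used for simplicial polytopes by McMullen (2004) and Murai and Nevo (2013, Lemma 4.2). Our convex sets need not be simplicial, so a further step is required. The matrix in Lemma 2 is of the trigonometric Cauchy type associated with Ruijsenaars and Schneider (1986). Its use was suggested by the connection between hypersimplices and vanishing principal minors in Grande et al. (2018). The reflection in Appendix A.2 appears for $L=3$ in Laurberg et al. (2008).

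## 3. Conditions on the Base Distributions

A distribution $G$ is *irreducible* with respect to $H$ if there is no $\gamma>0$ with $G\ge\gamma H$. All such relations between mixtures of base distributions are recorded by one finite object.

**Definition 1.** The *irreducibility pattern* of $\mathbf P$ is the map

$$\operatorname{cl}_{\mathbf P}(I)=\Big\{j\in[L]:\ P_j\le C\sum_{i\in I}P_i\text{ for some }C<\infty\Big\},\qquad I\subseteq[L].$$

An *irreducibility assumption* is any property of $\mathbf P$ that depends only on $\operatorname{cl}_{\mathbf P}$.

A mixture whose positive weights are on $I$ is irreducible with respect to one whose positive weights are on $J$ exactly when $J\not\subseteq\operatorname{cl}_{\mathbf P}(I)$. The definition gives

$$\operatorname{cl}(\emptyset)=\emptyset,\qquad I\subseteq\operatorname{cl}(I),\qquad I\subseteq\operatorname{cl}(I')\ \Rightarrow\ \operatorname{cl}(I)\subseteq\operatorname{cl}(I').\tag{1}$$

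In this notation, *joint irreducibility* is the condition

**(A)** $\operatorname{cl}_{\mathbf P}(I)=I$ for every $I$.

For $2\le r\le L$, we also consider the following two conditions.

**(A$_r$)** $\operatorname{cl}_{\mathbf P}(I)=I$ whenever $|I|<r$.

**(S$_r$)** $\operatorname{supp}(P_j)\not\subseteq\bigcup_{i\in I}\operatorname{supp}(P_i)$ whenever $|I|<r$ and $j\notin I$.

Condition (A$_r$) says that every $r$ base distributions are jointly irreducible. Thus (A$_L$) is (A), and (A$_2$) is the necessary condition (A$'$) of KBS.

Condition (S$_r$) says that every $r$ base distributions are separable, and it implies (A$_r$). Equivalently, the supports form an $(r-1)$-cover-free family (Kautz and Singleton, 1964). Condition (S$_L$) is the assumption (A$''$) of KBS.

For an example, let $L\ge3$ and let $P_i$ be uniform on the edges at vertex $i$ of the complete graph on $[L]$. Then (S$_{L-1}$) holds. But $P_j\le\sum_{i\ne j}P_i$ for every $j$, so (A) fails.

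## 4. Identifiability in the Population Case

Fix one of the three problems. It is *identifiable* under an assumption on $\mathbf P$ if $\tilde{\mathbf P}$ determines the target among all pairs $(\mathbf\Pi,\mathbf P)$ satisfying that assumption and the problem's condition on $\mathbf\Pi$. For partial labels, $\mathbf\Pi^+$ is also given.

**Theorem 1.** *Let $L\ge3$. Each of the three problems is identifiable under (A$_r$) if $r\ge\lfloor L/2\rfloor+2$. If $r\le\lfloor L/2\rfloor+1$, none is identifiable, even under (S$_r$). For label noise, this failure occurs with $\mathbf\Pi$ arbitrarily close to $\mathbf I$.*

The proof is in Appendix A. For sufficiency, we intersect the simplices spanned by two solutions and show that every vertex of the intersection is a vertex of both. For necessity, we construct a matrix near $\mathbf I$ that maps one family with cover-free supports to another.

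## 5. Estimation in the Finite Sample Setting

Fix a countable Vapnik–Chervonenkis (VC) class $\mathcal E$ on which distinct distributions differ, such as the open balls with rational centers and radii. An estimator returns finite signed measures $\widehat P_1,\dots,\widehat P_L$. Its loss is $\max_i\|\widehat P_i-P_i\|_{\mathcal E}$, where $\|F\|_{\mathcal E}=\sup_{E\in\mathcal E}|F(E)|$. For demixing, the loss is

$$\ell(\widehat{\mathbf P},\mathbf P)=\min_\sigma\max_i\|\widehat P_{\sigma(i)}-P_i\|_{\mathcal E},$$

where $\sigma$ ranges over permutations.

An estimator is *consistent at* $(\mathbf\Pi,\mathbf P)$ if its loss tends to zero in probability as $n\to\infty$. It is *consistent under* an assumption if this holds at every pair satisfying the assumption and the problem's condition on $\mathbf\Pi$. No uniformity is required.

**Theorem 2.** *Let $\mathcal A$ be an irreducibility assumption implied by (A). In each of the three problems, an estimator consistent under $\mathcal A$ exists if and only if $\mathcal A$ is equivalent to (A).*

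In particular, for $L\ge5$ the three problems are identifiable under (A$_{L-1}$) and have no consistent estimator.

### 5.1 The Lower Bound

Let $\mathcal P_0$ be a nonempty convex set of distributions that is closed in total variation and invariant under integer translations. Assume that its compactly supported members are dense in it. Examples are all distributions, those on $\mathbb Z^d$, and those with a 1-Lipschitz density. The space $\mathcal P_0^L$ is complete in total variation.

Let $\mathbf F$ be any $L$-tuple of distributions violating (A). After relabeling,

$$2\in\operatorname{cl}_{\mathbf F}([L]\setminus\{2\}).\tag{2}$$

Say that $\mathbf P$ is *of type* $\mathbf F$ if $\operatorname{cl}_{\mathbf P}=\operatorname{cl}_{\mathbf F}$ and, in addition, $\operatorname{supp}(P_j)\not\subseteq\bigcup_{i\in I}\operatorname{supp}(P_i)$ whenever $j\notin\operatorname{cl}_{\mathbf F}(I)$.

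Let $\mathbf\Pi\in\Delta_L^M$ have rank $L$, and suppose that every row with $\pi_{i,1}>0$ is strictly positive. Choose $t\in(0,1)$ with $(1-t)\pi_{i,2}>t\pi_{i,1}$ in those rows. For $0\le\epsilon<1/L$, let $\mathbf A_\epsilon$ be $\mathbf I$ with its first row replaced by

$$\frac{(1-t,\ t,\ -\epsilon,\dots,-\epsilon)}{1-(L-2)\epsilon}.$$

Its inverse is $\mathbf I$ with its first row replaced by

$$\frac{(1-(L-2)\epsilon,\ -t,\ \epsilon,\dots,\epsilon)}{1-t}.\tag{3}$$

Hence $\mathbf\Pi_\epsilon=\mathbf\Pi\mathbf A_\epsilon^{-1}$ is row-stochastic, has rank $L$, and has the same zeros as $\mathbf\Pi$.

**Theorem 3.** *Suppose that $\widehat{\mathbf P}$ is consistent for the loss $\ell$ at $(\mathbf\Pi_\epsilon,\mathbf P)$, for every $\epsilon\in(0,1/L)$ and every $\mathbf P\in\mathcal P_0^L$ of type $\mathbf F$. Then there is a dense $G_\delta$ set $\mathcal G\subset\mathcal P_0^L$ of jointly irreducible tuples with the following property. If $\mathbf R\in\mathcal G$ and samples of size $n$ are drawn from $\mathbf\Pi\mathbf R$, then along a subsequence of $n$,*

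$$\ell\big(\widehat{\mathbf P},\ ((1-t)R_1+tR_2,\ R_2,\dots,R_L)\big)\longrightarrow0\quad\text{in probability}.$$

*In particular, $\widehat{\mathbf P}$ is inconsistent at $(\mathbf\Pi,\mathbf R)$ for every $\mathbf R\in\mathcal G$.*

The proof, in Appendix B.1, has two ideas. First, any $\mathbf R$ can be changed slightly so that $\mathbf A_\epsilon\mathbf R$ is of type $\mathbf F$ for some small $\epsilon$. The estimator must then give an answer near $\mathbf A_0\mathbf R$ at some finite sample size. Second, a much smaller further change is invisible at that sample size. Baire's theorem lets us repeat this indefinitely and arrive at a jointly irreducible limit.

To deduce the negative part of Theorem 2, take $\mathbf F$ satisfying $\mathcal A$ but not (A). Let $\mathbf\Pi$ be $\mathbf I$ with its first row replaced by a positive probability vector, so that only the first sample is contaminated. Every $\mathbf\Pi_\epsilon$ has the same form. All matrices of this form satisfy (B1), (B2) and (B3), with a common $\mathbf\Pi^+$. An estimator consistent under $\mathcal A$ would therefore satisfy the hypothesis of Theorem 3 and contradict its conclusion.

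The error can be nearly as large as possible. Let $\mathcal E$ be the rational balls, take $\pi_{1,1}$ small and $t$ near 1, and choose $\mathbf R\in\mathcal G$ near a tuple with widely separated supports. The loss along the subsequence then tends to a value arbitrarily close to 1.

### 5.2 An Estimator under Joint Irreducibility

Let $\tilde{\mathbf P}^\dagger$ be the vector of empirical distributions. Let $E_1,E_2,\dots$ enumerate the algebra generated by the rational open balls. For $\mathbf\Gamma\in\Delta_L^M$, define

$$\widehat D_0(\mathbf\Gamma)=\sup_{s\ge1}\ \frac1s\operatorname{dist}\big(\tilde{\mathbf P}^\dagger(E_s),\ \mathbf\Gamma[0,1]^L\big).$$

**Algorithm 1 (VolumeHat).**

1. Let $\widehat{\mathbf\Pi}$ minimize $\det(\mathbf\Gamma^T\mathbf\Gamma)$ over $\mathbf\Gamma\in\Delta_L^M$ subject to $\widehat D_0(\mathbf\Gamma)\le n^{-1/4}$.
2. For label noise, reorder the columns of $\widehat{\mathbf\Pi}$ to maximize $\operatorname{tr}(\widehat{\mathbf\Pi}^{-1})$. For partial labels, reorder them to minimize the sum of the entries at which $\mathbf\Pi^+$ is zero.
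3. Return $\widehat{\mathbf P}=(\widehat{\mathbf\Pi}^T\widehat{\mathbf\Pi})^{-1}\widehat{\mathbf\Pi}^T\tilde{\mathbf P}^\dagger$.

Here and below, minimizers are selected measurably, and the output is arbitrary if a step is undefined.

**Proposition 1.** *VolumeHat is consistent under (A) in each of the three problems.*

This gives the positive part of Theorem 2.

### 5.3 An Estimator under the Support Condition

Under (S$_r$), finitely many sets witness all the required irreducibility relations, and we can search for them. For $m\ge1$, $|I|=r-1$ and $j\notin I$, let

$$W^m_{I,j}=\{z\in[0,1]^L:\ z_i=0\text{ for }i\in I,\ z_j\ge1/m\}.$$

Define

$$\widehat D_m(\mathbf\Gamma)=\max\Big\{\widehat D_0(\mathbf\Gamma),\ \max_{I,j}\ \min_{s\le m}\ \frac1s\operatorname{dist}\big(\tilde{\mathbf P}^\dagger(E_s),\ \mathbf\Gamma W^m_{I,j}\big)\Big\}.$$

**Algorithm 2 (WitnessHat).**

1. Let $\widehat m$ be the least $m\ge1$ with $\min_{\mathbf\Gamma\in\Delta_L^M}\widehat D_m(\mathbf\Gamma)\le n^{-1/4}$.
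2. Let $\widehat{\mathbf\Pi}$ minimize $\widehat D_{\widehat m}$ over $\Delta_L^M$.
3. Apply steps 2 and 3 of VolumeHat.

**Theorem 4.** *Let $\lfloor L/2\rfloor+2\le r\le L$ and let $\mathbf P$ satisfy (S$_r$). In each of the three problems, the loss of WitnessHat is $O_P(n^{-1/2})$.*

By Theorem 1, the range of $r$ cannot be enlarged. The main step of the proof is Lemma 4, which shows that an approximate solution is close to the truth, with error linear in the constraint violation.

**Corollary 1.** *Let $L\ge5$. In each problem there is an estimator consistent under (A) and one consistent under (S$_{L-1}$). The union of the two models is identifiable, but no estimator is consistent on it.*

**Proof.** The positive claims follow from Proposition 1 and Theorems 1 and 4. For the last claim, apply Theorem 3 with one contaminated sample and with $\mathbf F$ the complete graph example of Section 3. Every tuple of this type satisfies (S$_{L-1}$). ∎

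This example also separates Theorem 4 from determinant methods. For $\mathcal P_0$ the distributions on $\mathbb Z^d$, Appendix B.1 produces finitely supported factorizations $\mathbf\Pi_\epsilon\mathbf P=\mathbf\Pi\mathbf R$ in which $\mathbf P$ satisfies (S$_{L-1}$). Since $0<\det\mathbf A_\epsilon<1$ for small $\epsilon$, the criterion $\det(\mathbf\Gamma^T\mathbf\Gamma)$ strictly prefers $\mathbf\Pi$ to the true matrix $\mathbf\Pi_\epsilon$.

## 6. Discussion

The gap between pairwise and joint irreducibility closes at different places for identification and estimation. Identification needs irreducibility only among about half of the classes at a time. Estimation permits no weakening at all, because irreducibility may be witnessed only by a sequence of ever rarer events. When single events witness it, the two thresholds agree.

Our results quantify over all mixing matrices allowed in each problem. A particular $\mathbf\Pi^+$ may need less, and it would be useful to characterize when. The rate in Theorem 4 is pointwise, with constants depending on the model. Both estimators solve nonconvex problems, and we make no claim about their computational cost.

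## Appendix A. Identification

We first record how (A$_r$) restricts signed combinations. We then prove the two parts of Theorem 1.

**Lemma 1.** *Let $\mathbf P$ satisfy (A$_r$). If $\sum_i\gamma_iP_i\ge0$ and some $\gamma_j<0$, then at least $r$ coefficients are positive. If $2r>L$, then $P_1,\dots,P_L$ are linearly independent.*

**Proof.** Let $I=\{i:\gamma_i>0\}$. Then $|\gamma_j|P_j\le\sum_{i\in I}\gamma_iP_i$. Thus $j\in\operatorname{cl}_{\mathbf P}(I)\setminus I$, which forces $|I|\ge r$.

In a nontrivial vanishing combination the coefficients sum to zero, so both signs occur. Applying the first claim to this combination and to its negative gives $2r\le L$. ∎

### A.1 Sufficiency in Theorem 1

The condition on $r$ is equivalent to $2r\ge L+3$. Suppose that $\mathbf\Pi\mathbf P=\mathbf\Pi'\mathbf P'$, that both matrices have rank $L$, and that both tuples satisfy (A$_r$). By Lemma 1, $\mathbf P$ and $\mathbf P'$ are bases of the span $V$ of the contaminated distributions. The polytope

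$$\mathcal Q=\operatorname{conv}(P_1,\dots,P_L)\cap\operatorname{conv}(P'_1,\dots,P'_L)$$

contains every $\tilde P_i$. It therefore spans $V$ and has at least $L$ vertices.

Fix a vertex $v$. Let $I$ and $J$ index its positive coordinates in the bases $\mathbf P$ and $\mathbf P'$, respectively. Put $V_I=\operatorname{span}\{P_i:i\in I\}$ and $V'_J=\operatorname{span}\{P'_j:j\in J\}$.

**Step 1:** $V_I\cap V'_J=\mathbb Rv$. Otherwise the intersection contains a nonzero $u$ of total mass zero. Then $v\pm\delta u\in\mathcal Q$ for small $\delta$, which is impossible at a vertex. In particular, $|I|+|J|\le L+1$.

**Step 2:** If $|J|\ge2$, then $|I|>|J|$. When $|I|\ge r$, this follows from $|J|\le L+1-r<r$. So suppose that $|I|<r$.

Map each element of $V'_J$ to its $\mathbf P$-coordinates outside $I$. By Step 1, the image has dimension $|J|-1$. It therefore contains a nonzero vector with at least $|J|-2$ zero entries. Let $u\in V'_J$ be a preimage, with $p$ positive and $q$ negative coordinates outside $I$. Then

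$$1\le p+q\le L-|I|-|J|+2.$$

Replacing $u$ by $-u$ if necessary, assume that $q\ge1$.

For small $\delta>0$, the measures $v\pm\delta u$ are positive combinations of $\{P'_j:j\in J\}$, and so are nonnegative. In the basis $\mathbf P$, the measure $v+\delta u$ has a negative coordinate and exactly $|I|+p$ positive ones. Lemma 1 gives $|I|+p\ge r$, so $p\ge1$. The same argument now applies to $v-\delta u$ and gives $|I|+q\ge r$. Adding these inequalities,

$$L+3\le2r\le2|I|+p+q\le L+2+|I|-|J|.$$

Hence $|I|>|J|$.

**Step 3:** By symmetry, $|I|\ge2$ implies $|J|>|I|$. The two implications are compatible only if $|I|=|J|=1$. Every vertex of $\mathcal Q$ is thus an entry of both tuples. There are at least $L$ vertices, so $\mathbf P'$ is a permutation of $\mathbf P$. By linear independence, $\mathbf\Pi'$ is the corresponding column permutation of $\mathbf\Pi$.

**Step 4:** It remains to fix the order. Under (B1), a nontrivial column permutation of $\mathbf\Pi$ replaces some positive diagonal entries of $\mathbf\Pi^{-1}$ by nonpositive ones and leaves the others unchanged. It therefore violates (B1) and strictly decreases the trace.

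Under (B3), suppose that a column permutation of $\mathbf\Pi$ vanishes wherever $\mathbf\Pi^+$ does. It has as many nonzero entries as $\mathbf\Pi^+$, so it has exactly the same zeros. The columns of $\mathbf\Pi^+$ are distinct, so the permutation is the identity. ∎

### A.2 Necessity in Theorem 1

Put $k=\lfloor L/2\rfloor$. It suffices to treat $r=k+1$.

**Lemma 2.** *Let $0<\eta<\pi/L$ and $a_j=\pi j/L$. Define an $L\times L$ matrix $\mathbf K$ by*

$$K_{l,j}=\cot(k\eta)-\cot(a_l-a_j+\eta).$$

*For each $U\subset[L]$ of size $k$, there is a vector $w\ge0$ with support $U$ such that $\mathbf Kw$ is nonnegative with support $[L]\setminus U$.*

**Proof.** Set $w_j=0$ for $j\notin U$, and

$$w_j=\sin\eta\prod_{i\in U\setminus\{j\}}\frac{\sin(a_j-a_i-\eta)}{\sin(a_j-a_i)}\qquad\text{for }j\in U.$$

For $i\ne j$, both numbers $\sin(a_j-a_i\pm\eta)$ have the sign of $\sin(a_j-a_i)$. Thus $w_j>0$ on $U$.

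The function

$$\varphi(z)=\prod_{i\in U}\frac{\sin(z-a_i-\eta)}{\sin(z-a_i)}$$

has period $\pi$. Its poles are simple and lie at $a_j+\pi\mathbb Z$ for $j\in U$, with residues $-w_j$. Hence $\varphi(z)+\sum_jw_j\cot(z-a_j)$ is entire and periodic. As $\operatorname{Im}z\to\pm\infty$, it tends uniformly to $e^{\pm\mathrm ik\eta}\mp\mathrm i\sum_jw_j$.

By Liouville's theorem this function is constant. Comparing the two limits shows that the constant is $\cos(k\eta)$ and that $\sum_jw_j=\sin(k\eta)$. Therefore

$$(\mathbf Kw)_l=\varphi(a_l+\eta)=\prod_{i\in U}\frac{\sin(a_l-a_i)}{\sin(a_l-a_i+\eta)}.$$

This is zero for $l\in U$ and positive otherwise. ∎

Both counterexamples use the same construction. Let $\mathbf A$ be invertible with $\mathbf A\mathbf 1=\mathbf 1$. Let $\mathcal W$ be a finite set of vectors with $w\ge0$ and $\mathbf Aw\ge0$. Choose distinct point masses $H_0$ and $H_w$, for $w\in\mathcal W$, and set

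$$P_i=H_0+c\sum_{w\in\mathcal W}w_i(H_w-H_0).$$

The tuple $\mathbf A\mathbf P$ has the same form with $\mathbf Aw$ in place of $w$. For small $c>0$, both are tuples of distributions.

Call $\mathcal W$ *separating* if, for every set $I$ of size $k$ and every $j\notin I$, some $w\in\mathcal W$ vanishes on $I$ and has $w_j>0$. If $\mathcal W$ and $\mathbf A\mathcal W$ are both separating, then $\mathbf P$ and $\mathbf A\mathbf P$ satisfy (S$_{k+1}$). Each tuple is then linearly independent by Lemma 1.

**Label noise and demixing.** Let $\mathcal W$ consist of the vectors in Lemma 2. The matrix $\mathbf K$ is circulant, so its rows have a common sum. As $\eta\uparrow\pi/L$, the entries $K_{l,l+1}$, with indices modulo $L$, tend to $+\infty$. All other entries stay bounded.

Shift the rows cyclically to put the large entries on the diagonal, and divide by the row sum. The resulting matrix $\mathbf A$ tends to $\mathbf I$. It is not a permutation matrix, because each row has $L\ge3$ distinct entries.

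The supports occurring in $\mathcal W$ are all sets of size $k$, and those in $\mathbf A\mathcal W$ are all sets of size $L-k$. Since $k\le L-k$, both families are separating.

For any $\rho\in(0,1)$, let $\mathbf\Pi=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^T/L$. Its entries are positive. Its inverse has positive diagonal and strictly negative off-diagonal entries. For $\mathbf A$ near $\mathbf I$, the matrix $\mathbf\Pi\mathbf A^{-1}$ has the same properties and unit row sums. Thus $(\mathbf\Pi,\mathbf P)$ and $(\mathbf\Pi\mathbf A^{-1},\mathbf A\mathbf P)$ both satisfy (B1) and (B2). They give the same $\tilde{\mathbf P}$, but $\mathbf A\mathbf P$ is not a permutation of $\mathbf P$.

**Partial labels.** Take $\mathbf A=\frac2L\mathbf 1\mathbf 1^T-\mathbf I$, so that $\mathbf A^2=\mathbf I$. Let $\mathcal W$ consist of the indicator vectors of the sets of size $L-k$, together with their images under $\mathbf A$. These images are nonnegative because $2(L-k)\ge L$. The family $\mathcal W=\mathbf A\mathcal W$ is separating.

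Let $\mathbf C$ be the matrix of a cyclic shift, and set

$$\mathbf\Pi=\tfrac1L(\mathbf 1\mathbf 1^T-\mathbf I+\mathbf C),\qquad\mathbf\Pi'=\mathbf\Pi\mathbf A\mathbf C^{-1}=\tfrac1L(\mathbf 1\mathbf 1^T-\mathbf I+\mathbf C^{-1}).$$

Both matrices are row-stochastic and vanish exactly on the diagonal. Their eigenvalues are $1$ and $(\omega-1)/L$, for the $L$th roots of unity $\omega\ne1$. They therefore satisfy (B3) with the same $\mathbf\Pi^+$. Finally, $\mathbf\Pi\mathbf P=\mathbf\Pi'(\mathbf C\mathbf A\mathbf P)$, and $\mathbf C\mathbf A\mathbf P\ne\mathbf P$ because $\mathbf C\mathbf A$ has a negative entry. ∎

## Appendix B. Estimation

We prove the lower bound first and then analyze the two estimators.

### B.1 Proof of Theorem 3

**Step 1: Joint irreducibility is generic.** For $j\in[L]$ and $N\ge1$, let $\mathcal O_{j,N}$ be the set of $\mathbf R\in\mathcal P_0^L$ such that $R_j(E)>N\sum_{i\ne j}R_i(E)$ for some Borel set $E$. This set is open.

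It is also dense. Given a compactly supported tuple, we can mix a small amount of a distant integer translate of $R_j$ into $R_j$. The intersection of all the sets $\mathcal O_{j,N}$ is exactly the set of tuples satisfying (A).

**Step 2: A finite representation of the pattern.** Fix $\epsilon\in(0,1/L)$. For $I\subseteq[L]$, define $w^I\in\mathbb R^L$ by

$$w^I_j=\begin{cases}0&\text{if }j\in\operatorname{cl}_{\mathbf F}(I),\\ \epsilon&\text{if }j\notin\operatorname{cl}_{\mathbf F}(I)\text{ and }j=2,\\ 1&\text{otherwise.}\end{cases}$$

We claim that $\mathbf A_\epsilon^{-1}w^I\ge0$. By (3), it suffices to check that

$$(1-(L-2)\epsilon)w^I_1-tw^I_2+\epsilon\sum_{j\ge3}w^I_j\ge0.$$

This is clear if $w^I_2=0$. If $w^I_2=\epsilon$, then (1) and (2) show that $[L]\setminus\{2\}\not\subseteq\operatorname{cl}_{\mathbf F}(I)$. Some other coordinate of $w^I$ therefore equals 1. Since $1-(L-2)\epsilon>\epsilon$, the left side is at least $\epsilon-t\epsilon>0$.

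**Step 3: The perturbation.** Let $\epsilon_0\in(0,1/L)$. We show that there is a dense set of $\mathbf R\in\mathcal P_0^L$ for which, for some $\epsilon\in(0,\epsilon_0)$, the tuple $\mathbf A_\epsilon\mathbf R$ lies in $\mathcal P_0^L$ and is of type $\mathbf F$.

Let $\mathbf G\in\mathcal P_0^L$ be compactly supported, and let $\bar G$ be the average of its entries. Choose integer translates $H_I$ of $G_1$, one for each $I\subseteq[L]$. Take their supports disjoint from each other and from those of the $G_l$.

For $\delta\in(0,1)$, put $\mathbf T=(1-\delta)\mathbf I+\delta\mathbf 1\mathbf 1^T/L$. Both $\mathbf T$ and $\mathbf A_0\mathbf T$ have positive entries. Choose $\epsilon\in(0,\epsilon_0)$ so that $\mathbf A_\epsilon\mathbf T$ does too. For $c>0$, define

$$\mathbf R=\mathbf T\mathbf G+c\sum_I\mathbf A_\epsilon^{-1}w^I\,(H_I-\bar G),\qquad \mathbf P=\mathbf A_\epsilon\mathbf R=\mathbf A_\epsilon\mathbf T\mathbf G+c\sum_Iw^I\,(H_I-\bar G).$$

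By Step 2, for small $c$ every $R_i$ and $P_i$ is a convex combination of the $G_l$ and $H_I$, with positive weight on every $G_l$. Both tuples thus lie in $\mathcal P_0^L$. Taking $\delta$ and then $c$ small makes $\mathbf R$ arbitrarily close to $\mathbf G$.

It remains to check the type of $\mathbf P$. The distribution $P_i$ gives positive weight to $H_I$ exactly when $i\notin\operatorname{cl}_{\mathbf F}(I)$.

- Suppose that $j\notin\operatorname{cl}_{\mathbf F}(I)$. Then $\operatorname{supp}(H_I)$ lies in $\operatorname{supp}(P_j)$ and misses $\operatorname{supp}(P_i)$ for all $i\in I$. This gives the required support condition, and hence $j\notin\operatorname{cl}_{\mathbf P}(I)$.
- Suppose that $j\in\operatorname{cl}_{\mathbf F}(I)$, so that $I\ne\emptyset$. If $P_j$ gives positive weight to $H_{I'}$, then $I\not\subseteq\operatorname{cl}_{\mathbf F}(I')$ by (1). So some $P_i$ with $i\in I$ also gives positive weight to $H_{I'}$. Every component of $P_j$ therefore occurs in $\sum_{i\in I}P_i$, and $j\in\operatorname{cl}_{\mathbf P}(I)$.

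Thus $\mathbf P$ is of type $\mathbf F$.

**Step 4: The category argument.** For samples of size $n$ from $\mathbf\Pi\mathbf R$, let

$$f_n(\mathbf R)=\mathbb E\min\{1,\ell(\widehat{\mathbf P},\mathbf A_0\mathbf R)\}.$$

The data consist of $Mn$ independent observations, and $\ell$ satisfies the triangle inequality. Hence

$$|f_n(\mathbf R)-f_n(\mathbf R')|\le(Mn+1)\max_i\operatorname{TV}(R_i,R_i').$$

The set $\mathcal U_N=\bigcup_{n\ge N}\{\mathbf R:f_n(\mathbf R)<1/N\}$ is therefore open.

Choose $\epsilon_0$ so that $\ell(\mathbf A_\epsilon\mathbf R,\mathbf A_0\mathbf R)<1/N$ for all $\epsilon<\epsilon_0$ and all $\mathbf R$. For $\mathbf R$ as in Step 3, we have $\mathbf\Pi\mathbf R=\mathbf\Pi_\epsilon(\mathbf A_\epsilon\mathbf R)$. The assumed consistency gives

$$\limsup_nf_n(\mathbf R)\le\ell(\mathbf A_\epsilon\mathbf R,\mathbf A_0\mathbf R)<1/N.$$

Thus $\mathcal U_N$ is dense.

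By Baire's theorem, $\mathcal G=\bigcap_N\mathcal U_N\cap\bigcap_{j,N}\mathcal O_{j,N}$ is a dense $G_\delta$ set. Every $\mathbf R\in\mathcal G$ satisfies (A) and has $\liminf_nf_n(\mathbf R)=0$. This gives the claimed subsequence. Finally, $\mathbf R$ is linearly independent by Lemma 1, so $\ell(\mathbf A_0\mathbf R,\mathbf R)>0$. ∎

### B.2 Proof of Proposition 1

For $m\ge0$, define $D_m$ like $\widehat D_m$, with $\tilde{\mathbf P}$ in place of $\tilde{\mathbf P}^\dagger$. These functions are Lipschitz in $\mathbf\Gamma$ and invariant under column permutations. Moreover,

$$|\widehat D_m(\mathbf\Gamma)-D_m(\mathbf\Gamma)|\le Z_n:=\sup_s\frac1s\|\tilde{\mathbf P}^\dagger(E_s)-\tilde{\mathbf P}(E_s)\|,\qquad\mathbb EZ_n^2\le\sum_s\frac{M}{4ns^2}\le\frac M{2n}.\tag{4}$$

**Lemma 3.** *Let $\mathbf P$ be linearly independent and let $\mathbf\Pi$ have rank $L$. Then the vectors $\mathbf P(E_s)$ span $\mathbb R^L$. If $D_0(\mathbf\Gamma)=0$, then $\mathbf\Pi=\mathbf\Gamma\mathbf A$ for an invertible $\mathbf A$ such that $\mathbf A\mathbf 1=\mathbf 1$ and $\mathbf A\mathbf P$ is a tuple of distributions.*

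**Proof.** By the monotone class theorem, a finite signed measure that is zero, or nonnegative, on every $E_s$ is so on all Borel sets. The first claim follows from this and linear independence.

If $D_0(\mathbf\Gamma)=0$, then for each $s$ we have $\mathbf\Pi\mathbf P(E_s)=\mathbf\Gamma q_s$ with $q_s\in[0,1]^L$. So the range of $\mathbf\Gamma$ contains that of $\mathbf\Pi$. Hence $\mathbf\Gamma$ is injective and $\mathbf\Pi=\mathbf\Gamma\mathbf A$ with $\mathbf A$ invertible. Injectivity gives $\mathbf A\mathbf 1=\mathbf 1$ and $\mathbf A\mathbf P(E_s)=q_s\ge0$ for all $s$. ∎

Assume (A), and consider the compact sets

$$\mathcal K_\eta=\{\mathbf\Gamma\in\Delta_L^M:\ D_0(\mathbf\Gamma)\le\eta,\ \det(\mathbf\Gamma^T\mathbf\Gamma)\le\det(\mathbf\Pi^T\mathbf\Pi)\}.$$

If $\mathbf\Gamma\in\mathcal K_0$, the matrix $\mathbf A$ of Lemma 3 has $|\det\mathbf A|\ge1$. By Lemma 1 with $r=L$, it is row-stochastic. Hadamard's inequality then forces it to be a permutation matrix. Thus $\mathcal K_0$ consists of the column permutations of $\mathbf\Pi$. By compactness, any neighborhood of $\mathcal K_0$ contains $\mathcal K_\eta$ for small $\eta$.

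The event $Z_n\le n^{-1/4}$ has probability tending to one. On it, $\mathbf\Pi$ is feasible for VolumeHat, and so $\widehat{\mathbf\Pi}\in\mathcal K_{2n^{-1/4}}$. Hence $\widehat{\mathbf\Pi}\to\mathbf\Pi$ in probability, up to column order.

By Step 4 of Appendix A.1, the true order uniquely optimizes the relevant ordering criterion at $\mathbf\Pi$. By continuity, the algorithm selects it with probability tending to one. For demixing, we simply relabel. When $\widehat{\mathbf\Pi}$ is near $\mathbf\Pi$,

$$\max_j\|\widehat P_j-P_j\|_{\mathcal E}\le C\Big(\|\widehat{\mathbf\Pi}-\mathbf\Pi\|+\max_i\|\tilde P_i^\dagger-\tilde P_i\|_{\mathcal E}\Big).\tag{5}$$

For a class of VC dimension $V$, the expected uniform deviation of an empirical distribution based on $n$ points is at most a universal constant times $\sqrt{V/n}$ (Devroye and Lugosi, 2001). The last term of (5) is therefore $O_P(n^{-1/2})$, and the proposition follows. ∎

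### B.3 Proof of Theorem 4

By (S$_r$), each pair $(I,j)$ has a rational ball of positive $P_j$-probability that is null for all $P_i$ with $i\in I$. So $D_m(\mathbf\Pi)=0$ for large $m$. From now on, let $m\ge1$ be the least index for which $D_m$ has a zero.

Suppose that $D_m(\mathbf\Gamma)=0$. Lemma 3 gives a factorization $\tilde{\mathbf P}=\mathbf\Gamma\mathbf Q$ with $\mathbf\Gamma$ injective. Each $W^m_{I,j}$ then contains some $\mathbf Q(E_s)$, so $\mathbf Q$ satisfies (A$_r$). By Theorem 1, the zeros of $D_m$ are exactly the column permutations $\mathbf\Pi_\sigma$ of $\mathbf\Pi$.

**Lemma 4.** *There is a constant $C$ such that $\min_\sigma\|\mathbf\Gamma-\mathbf\Pi_\sigma\|\le CD_m(\mathbf\Gamma)$ for all $\mathbf\Gamma\in\Delta_L^M$.*

**Proof.** By compactness and permutation invariance, it suffices to consider $\mathbf\Gamma$ in a small neighborhood of $\mathbf\Pi$. Constants below do not depend on $\mathbf\Gamma$. Put

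$$\eta=D_m(\mathbf\Gamma),\qquad\mathbf A=(\mathbf\Gamma^T\mathbf\Gamma)^{-1}\mathbf\Gamma^T\mathbf\Pi,\qquad\mathbf B=\mathbf A-\mathbf I.$$

Then $\mathbf B\mathbf 1=0$, and $\mathbf B\to0$ as $\mathbf\Gamma\to\mathbf\Pi$.

**Step 1.** Fix $s_0\ge m$ such that the vectors $\mathbf P(E_s)$ with $s\le s_0$ span $\mathbb R^L$. For these $s$, we have $\mathbf\Pi\mathbf P(E_s)=\mathbf\Gamma q_s+O(\eta)$ with $q_s\in[0,1]^L$. Hence

$$\mathbf A\mathbf P(E_s)=q_s+O(\eta).\tag{6}$$

It follows that $(\mathbf\Pi-\mathbf\Gamma\mathbf A)\mathbf P(E_s)=O(\eta)$, and so $\mathbf\Pi-\mathbf\Gamma=\mathbf\Gamma\mathbf B+O(\eta)$. It remains to prove that $\|\mathbf B\|=O(\eta)$.

**Step 2.** Fix $I$ of size $r-1$ and $j\notin I$. Since $D_m(\mathbf\Pi)=0$, some $z^+=\mathbf P(E_s)$ with $s\le m$ lies in $W^m_{I,j}$. By (6), every coordinate of $\mathbf Az^+$ is at least $-O(\eta)$.

By the definition of $\eta$, there are also $s'\le m$ and $z^-\in W^m_{I,j}$ with $\mathbf\Pi\mathbf P(E_{s'})=\mathbf\Gamma z^-+O(\eta)$. Thus $\mathbf A^{-1}z^-=\mathbf P(E_{s'})+O(\eta)$, and every coordinate of this vector is at least $-O(\eta)$.

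Now $\mathbf A^{-1}=\mathbf I-\mathbf B+O(\|\mathbf B\|^2)$, and $z^\pm$ vanish on $I$. Writing $\zeta=\eta+\|\mathbf B\|^2$, we obtain

$$\sum_{i\notin I}B_{l,i}z^+_i\ge-C\zeta\quad\text{and}\quad\sum_{i\notin I}B_{l,i}z^-_i\le C\zeta\qquad\text{for all }l\in I.\tag{7}$$

**Step 3.** Fix a row $l$. The system (7) is unchanged if we negate $\mathbf B$ and exchange $z^+$ with $z^-$. We may therefore assume that row $l$ has at most $\lfloor(L-1)/2\rfloor\le r-2$ positive off-diagonal entries.

Let $j\ne l$ satisfy $B_{l,j}<0$. Choose $I$ of size $r-1$ that contains $l$ and the indices of these positive entries, but not $j$. Every term in the first sum of (7) is then nonpositive. Since $z_j^+\ge1/m$, we get $B_{l,j}\ge-Cm\zeta$. This lower bound thus holds for every off-diagonal entry of the row.

Next take any $j\ne l$, and choose $I$ of size $r-1$ containing $l$ but not $j$. Every term in the second sum of (7) is at least $-Cm\zeta$. Hence $B_{l,j}z_j^-\le C(1+Lm)\zeta$. Since $z_j^-\ge1/m$, we conclude that $|B_{l,j}|=O(\zeta)$.

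The diagonal entry obeys the same bound because $\mathbf B\mathbf 1=0$. Thus $\|\mathbf B\|\le C'(\eta+\|\mathbf B\|^2)$. In a small enough neighborhood $C'\|\mathbf B\|\le1/2$, and so $\|\mathbf B\|\le2C'\eta$. ∎

We now finish the proof of Theorem 4. For $1\le m'<m$, the function $D_{m'}$ has a positive minimum. By (4), $\widehat m=m$ with probability tending to one. On that event,

$$D_m(\widehat{\mathbf\Pi})\le\widehat D_m(\widehat{\mathbf\Pi})+Z_n\le\widehat D_m(\mathbf\Pi)+Z_n\le2Z_n.$$

Lemma 4 and (4) give $\min_\sigma\|\widehat{\mathbf\Pi}-\mathbf\Pi_\sigma\|=O_P(n^{-1/2})$. The order is recovered as in Appendix B.2, and (5) gives the theorem. ∎
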